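# Quadratic Smoothness Is Unavoidable for Series-Parallel Jobs on Polynomially Many Related Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent jobs on $m$ uniformly-related machines, job size predictions with multiplicative error $\eta$ allow an $O(\log\eta)$-competitive makespan. Zhao and Zomaya proved that this smoothness is tight. We study how far it extends to precedence constraints that are known in advance.

It fails already for series-parallel orders with a single fast machine. Every deterministic algorithm has smoothness at least $(1-o(1))\min\{\eta^2,m^{1/10}\}$ as $m\to\infty$. Randomized algorithms obey the same bound with a smaller positive exponent of $m$. The term $\eta^2$ is exact, since following an optimal schedule for the predictions attains it. When $\eta$ is a sufficiently large polynomial in $m$, depending on $\epsilon$, we prove a randomized lower bound of $m^{1/2-\epsilon}$ for large $m$. This nearly matches the $O(\sqrt m)$ ratio achievable without predictions. These instances have polynomially many jobs. Forests cannot give such bounds: with restarts, we obtain ratios $O(\log(m\eta))$ for out-forests and $O(\log m)$ for in-forests.

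## 1 Introduction

A scheduler with job size predictions can always plan as if the predictions were correct. If each prediction is within a factor $\eta$ of the truth, this loses at most $\eta^2$. A smoothness bound tells us how much more can be gained by watching the jobs run and changing the plan.

On uniformly-related machines the gain is exponential. For independent jobs, Zhao et al. (2022; 2024) achieve a competitive ratio of $O(\min\{\log\eta,\log m\})$ for the makespan. Zhao and Zomaya (2026) prove a matching smoothness lower bound of $\lceil\log\eta\rceil$.

Consider now a workflow whose dependency graph is known and whose job sizes are estimated. One might hope for a similar guarantee, perhaps with extra logarithmic factors. The $\Omega(\sqrt m)$ lower bound of Azar and Epstein (2002) does not rule this out, because it hides future jobs from the scheduler. For a known graph, the earlier lower bounds we are aware of are at most logarithmic in $m$ (Shmoys et al., 1995; Gupta et al., 2021). We show that no guarantee polylogarithmic in $\eta$, $m$ and the number of jobs exists.

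**Series-parallel orders and deterministic algorithms.** On recursive diamond graphs, we prove a lower bound of $(1-o(1))\min\{\eta^2,m^{1/10}\}$. Thus, for large $m\ge\eta^{20}$, changing the plan does not even improve the leading constant of $\eta^2$.

**Series-parallel orders and randomized algorithms.** The same conclusion holds for randomized algorithms, with a larger polynomial in place of $\eta^{20}$. We also obtain a lower bound of $m^{1/2-\epsilon}$ with both the error and the number of jobs polynomial in $m$.

**Forests.** We give logarithmic upper bounds for out-forests and in-forests. A polynomial lower bound on instances of polynomial size and error therefore needs both forks and joins.

**Technical contributions.** Our starting point is the tree with a hidden path of Gupta et al. (2021), whose size is exponential in the ratio it forces. We keep the tree of constant size and substitute it into itself. We then show that two quantities grow at different exponential rates in the recursion depth. One is the fast processing that an online algorithm needs to shorten its schedule noticeably. The other is the fast processing that an offline schedule needs to shorten every chain by a large factor.

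## 2 Preliminaries

There are $m\ge2$ machines with known speeds $s_1\ge\dots\ge s_m>0$. Job $j$ has an unknown size $p_j^*>0$ and takes time $p_j^*/s_i$ on machine $i$. At time zero, the scheduler receives all jobs, their predictions $p_j>0$, and a partial order on them. A job is *available* if it is unfinished and all its predecessors are complete. The prediction error of an instance $I$ is
$$\eta(I)=\max_j\max\{p_j/p_j^*,\ p_j^*/p_j\}.$$
We write $A(I)$ for the expected makespan of algorithm $A$, and $Opt(I)$ for the optimal non-preemptive makespan. Randomized algorithms face an oblivious adversary. We do not restrict computation time.

Our upper bounds use the *restart model* of Zhao and Zomaya (2026). A size is learned at completion, and a canceled job loses its progress.

Our lower bounds hold even for *strong* algorithms. These learn a job's size as soon as it becomes available, and may preempt and migrate without loss. A strong algorithm can simulate any restart algorithm without finishing later.

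An order is *series-parallel* if it is built from single jobs by series and parallel composition. In an *out-forest*, each job has at most one immediate predecessor. In an *in-forest*, each job has at most one immediate successor.

### Related works

Without predictions, the deterministic ratio for independent jobs is $\Theta(\log m)$ (Shmoys et al., 1995). For arbitrary precedence constraints, Jaffe (1980) gives an $O(\sqrt m)$-competitive list scheduling rule that does not use job sizes. Azar and Epstein (2002) match it when jobs are revealed online.

The closest work is Theorem A.1 of Gupta et al. (2021). It proves an $\Omega(\log m/\log\log m)$ bound on a known tree, using one fast machine and unit jobs on and next to a random path. One level of our construction is essentially their instance. Recursive diamonds are familiar from online Steiner tree lower bounds (Imase and Waxman, 1991). Our offline argument is in the spirit of the depth reduction of Valiant (1977).

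On identical machines, a known graph allows constant non-clairvoyant ratios for total completion time (Garg et al., 2019; Jäger and Warode, 2023). Other error-dependent bounds for independent jobs are given by Chen and Tan (2025) and Ayalon and Cohen (2026).

## 3 Smoothness and the adversarial instances

Let $P(I)$ be the ratio of the largest to the smallest job size. Zhao and Zomaya measure smoothness on instances with informative predictions, namely those with $1<\eta(I)<\sqrt{P(I)}$. Let $s_A(\eta,m)$ be the supremum of $A(I)/Opt(I)$ over such instances with $m$ machines and $\eta(I)\le\eta$. Let $s_A(\eta)=\sup_m s_A(\eta,m)$.

The algorithm *Follow* computes an optimal schedule for the predictions. It keeps the machine assignment and the order on each machine, and starts every job as early as possible. The next bound is standard; Zhao and Zomaya use the same argument for identical machines.

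**Proposition 3.1.** *Follow is $\eta(I)^2$-competitive, for the makespan and for the total completion time.*

We now define the instances. Fix a *template* of positive integers $(b_1,\dots,b_d)$. A *node* of length $i$, where $1\le i\le d$, is a sequence $(a_1,\dots,a_i)$ with $a_k\in\{1,\dots,b_k\}$.

The order $B_0$ is a single job. The order $B_r$ contains a copy $B[u]$ of $B_{r-1}$ for each node $u$. All of $B[u]$ precedes all of $B[v]$ when $u$ is a proper prefix of $v$. There are no other relations between copies.

By induction, $B_r$ is series-parallel. With $w=b_1\cdots b_d$, its chains have at most $d^r$ jobs, its antichains have at most $w^r$ jobs, and it has at most $(dw)^r$ jobs in total.

**Definition 3.2** (Patterns)**.** A pattern labels each job *heavy* or *light*. In $B_0$, the job is heavy. A pattern on $B_r$ chooses a *key* $(X_1,\dots,X_d)$, which is a node of length $d$. Write $v_i=(X_1,\dots,X_i)$, with $v_0$ empty. The nodes $(v_{i-1},a)$, for $1\le i\le d$ and $1\le a\le b_i$, are *active*. Each active copy carries a pattern of its own. All jobs in the other copies are light.

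Given $\eta>1$, heavy jobs have size $1$, light jobs have size $\eta^{-2}$, and every prediction is $1/\eta$. The error is exactly $\eta$. There is one *fast* machine of speed $S\ge1$, and there are $m-1$ *slow* machines of speed $1$.

Following Zhao and Zomaya, we make the predictions informative with a correctly predicted *padding job* of size $\zeta<\eta^{-2}$. It succeeds all other jobs. It adds at most $\zeta$ to the optimum, and our online lower bounds do not depend on $\zeta$. We let $\zeta\to0$ and omit it from the calculations.

Two lemmas bound the optimum. Let $W$ be the total size of the jobs.

**Lemma 3.3.** *Let $F$ be a set of heavy jobs. Suppose that in every chain, the jobs outside $F$ have total size at most $H$. Then*
$$Opt\le |F|/S+H+W/(m-1).$$
*The last term can be dropped if $m-1\ge w^r$.*

**Lemma 3.4.** *Let $\gamma>0$, $Q\ge1$, and*
$$\kappa=1+\frac1d\sum_{i=1}^d(b_i-1)(d-i+1)^{-\gamma}.$$
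*Every pattern on $B_r$ has a set $F$ of at most $Q^\gamma(\kappa d)^r$ heavy jobs such that each chain contains at most $d^r/Q$ heavy jobs outside $F$.*

The intuition for Lemma 3.4 is as follows. Within its own forest, an active copy off the key is followed only by light copies, so an offline schedule can run it more slowly. This slack multiplies across recursion levels. Only the jobs with little slack need the fast machine.

Together, the lemmas give, for every pattern,
$$Opt\le d^r\left(\frac1{\eta^2}+\frac1Q+\frac{Q^\gamma\kappa^r}{S}\right)+\frac{W}{m-1},\tag{1}$$
where the last term can be dropped if $m-1\ge w^r$.

## 4 Series-parallel orders and deterministic algorithms

This section uses the template $(2,1)$. The order $B_r$ then has two parallel branches. Each consists of a *head* copy of $B_{r-1}$ followed by a *tail* copy. Both heads and one tail are active.

**Theorem 4.1.** *Every strong deterministic algorithm $A$ satisfies*
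$$s_A(\eta,m)\ge(1-o(1))\min\{\eta^2,m^{1/10}\}$$
*as $m\to\infty$, uniformly over $\eta>1$. The instances are series-parallel and have at most $m^2$ jobs.*

In every active copy, the adversary activates the tail of the head that finishes last. To save time on the heads, the algorithm must therefore accelerate both. We express this by charging a price $\lambda$ per unit of work on the fast machine. The effective price doubles each time the recursion enters a head.

**Lemma 4.2.** *For every strong deterministic algorithm, there is a pattern on $B_r$ on which its makespan $T$ and the work $Z$ done by its fast machine satisfy, for all $\lambda>0$,*
$$T+\lambda Z\ \ge\ V_r(\lambda):=\sum_{z=0}^r\binom rz\min\{1,2^z\lambda\}.$$

For $S=2^{0.48r}$, the lemma forces $T\ge(1-o(1))2^r$. This is essentially what the slow machines achieve alone. By (1), the same fast machine is enough to shorten the offline schedule polynomially. The proofs are in Appendix B.

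## 5 Series-parallel orders and randomized algorithms

This section uses the template $(b,\dots,b)$ with $b$ even. In a *random pattern*, all keys are independent and uniform.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that every strong randomized algorithm $A$ satisfies*
$$s_A(\eta,m)\ge(1-O(m^{-c}))\min\{\eta^2,m^c\},$$
*uniformly over $\eta>1$. The instances are series-parallel and have at most $m$ jobs. In particular, $\inf_A s_A(\eta)=\eta^2$ for every $\eta>1$.*

**Theorem 5.2.** *For every $\epsilon>0$ there are constants $C$ and $m_0$ such that, for $m\ge m_0$ and $\eta\ge m^C$, every strong randomized algorithm $A$ satisfies*
$$s_A(\eta,m)\ge m^{1/2-\epsilon}.$$
*The instances are series-parallel and have at most $m^C$ jobs.*

The new difficulty is that an algorithm can learn a key by elimination. We handle it by examining each group of $b$ sibling copies only until half of them finish. This costs a constant factor per level, while the branching gains a factor $b$.

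**Lemma 5.3.** *On a random pattern on $B_r$, every strong randomized algorithm has expected makespan at least*
$$\frac{d^r}{1+S(4/b)^r}.$$

Thus an online algorithm needs speed about $(b/4)^r$ to gain a constant factor. For large $d$, we have $\kappa<2$ in (1), whatever $b$ is. The two theorems follow from two choices of parameters, given in Appendix C.

**Corollary 5.4.** *Theorems 4.1, 5.1 and 5.2 also hold for the total completion time, with the bounds on the number of jobs multiplied by $m+1$.*

## 6 Forests

Our series-parallel orders alternate between forks and joins. With only one of the two, logarithmic guarantees return.

**Theorem 6.1.** *In the restart model, there are deterministic algorithms that do not know the error and are $O(\log(m\,\eta(I)))$-competitive on out-forests and $O(\log m)$-competitive on in-forests.*

The algorithms work in phases. A phase selects one chain from each available job and divides the machines among these chains by proportional fairness (see Im et al., 2018). It reduces a potential by a constant factor in time $O(Opt)$. The chains come from heavy-path decomposition (Sleator and Tarjan, 1983) and tree contraction (Miller and Reif, 1985). Kumar et al. (2009) used related chain decompositions offline.

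For out-forests, the best of Follow, Jaffe's rule and Theorem 6.1 is nearly optimal. This follows from the tree of Gupta et al. (2021), once we keep track of the error.

**Proposition 6.2.** *For $\eta>1$ and sufficiently large $m\eta$, every strong randomized algorithm has, on out-forests,*
$$s_A(\eta,m)=\Omega\left(\min\left\{\eta^2,\ \sqrt m,\ \frac{\log(m\eta)}{\log\log(m\eta)}\right\}\right).$$

A tree can therefore force a large ratio $K$, but only if $m\eta\ge2^{\Omega(K)}$. Series-parallel orders force it with $m\eta=K^{O(1)}$.

## 7 Discussion

Our lower bounds reveal each size before the job starts. The difficulty comes entirely from not knowing which available jobs lead to heavy work later. This is why correcting the size estimates of running jobs, which suffices for independent jobs, does not help here.

Some gaps remain. We do not determine the exponent for every polynomial relation between $\eta$ and $m$. At $\eta^2=\sqrt m$, for example, our deterministic bounds are $\Omega(m^{1/10})$ and $O(\sqrt m)$. The constants $1/c$ and $C$ in Section 5 are large, and we have not optimized them. We also do not know whether in-forests admit a ratio polylogarithmic in $\eta$ and independent of $m$.

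## 8 Conclusions

Logarithmic smoothness on related machines extends to forests at the cost of an additive $O(\log m)$ term. It does not extend to series-parallel orders. There, with the number of machines unrestricted, Follow has exactly optimal smoothness at every error level, and polynomially many machines already bring the lower bound close to $\eta^2$.

## References

- O. Ayalon and I. R. Cohen. The exact robustness of Smith's rule with predicted processing times. arXiv:2610.32197, 2026.
- Y. Azar and L. Epstein. On-line scheduling with precedence constraints. *Discrete Applied Mathematics*, 2002.
- T. Chen and Z. Tan. Tighter bounds on non-clairvoyant parallel machine scheduling with prediction to minimize makespan. arXiv:2504.10945, 2025.
- F. Chudak and D. Shmoys. Approximation algorithms for precedence-constrained scheduling problems on parallel machines that run at different speeds. *Journal of Algorithms*, 1999.
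- N. Garg, A. Gupta, A. Kumar, and S. Singla. Non-clairvoyant precedence constrained scheduling. arXiv:1905.02133, 2019.
- R. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 1966.
- A. Gupta, A. Kumar, and S. Singla. Bag-of-tasks scheduling on related machines. arXiv:2107.06216, 2021.
- S. Im, J. Kulkarni, and K. Munagala. Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. *Journal of the ACM*, 2018.
- M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 1991.
- J. Jaffe. Efficient scheduling of tasks without full use of processor resources. *Theoretical Computer Science*, 1980.
- S. Jäger and P. Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. arXiv:2309.12031, 2023.
- V. S. A. Kumar, M. Marathe, S. Parthasarathy, and A. Srinivasan. Scheduling on unrelated machines under tree-like precedence constraints. *Algorithmica*, 2009.
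- G. Miller and J. Reif. Parallel tree contraction and its application. *FOCS*, 1985.
- D. Shmoys, J. Wein, and D. Williamson. Scheduling parallel machines on-line. *SIAM Journal on Computing*, 1995.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
- L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
- G. Woeginger. A comment on scheduling on uniform machines under chain-type precedence constraints. *Operations Research Letters*, 2000.
- T. Zhao, W. Li, and A. Y. Zomaya. Uniform machine scheduling with predictions. *ICAPS*, 2022.
- T. Zhao, W. Li, and A. Y. Zomaya. Learning-augmented scheduling. *IEEE Transactions on Computers*, 2024.
- T. Zhao and A. Y. Zomaya. On smoothness bounds for non-clairvoyant scheduling with predictions. 2026.

## A Proofs for Section 3

*Proof of Proposition 3.1.* A *plan* is a feasible machine assignment together with an order on each machine. Execute a plan as early as possible. The completion time of $j$ is then the length of a longest path ending at $j$, in the graph of precedence arcs and machine-order arcs, with processing times as vertex lengths. Hence the cost of a plan is monotone and homogeneous in the size vector.

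Let $\pi$ and $\pi^*$ be optimal plans for $p$ and $p^*$, and let $\eta=\eta(I)$. Then
$$\mathrm{cost}(\pi,p^*)\le\eta\,\mathrm{cost}(\pi,p)\le\eta\,\mathrm{cost}(\pi^*,p)\le\eta^2\,\mathrm{cost}(\pi^*,p^*).\qquad\square$$

*Proof of Lemma 3.3.* We use the list scheduling argument of Graham (1966), in the speed-based form of Chudak and Shmoys (1999). Allow the jobs of $F$ only on the fast machine, and all other jobs only on slow machines. Never leave a machine idle while a job allowed on it is waiting.

Start from the last job to finish, and repeatedly pass to the predecessor that finishes last. This gives a chain, one of whose jobs is available at every moment before the makespan. There are three cases for that job.

1. It belongs to $F$. Then the fast machine is busy. This accounts for time at most $|F|/S$.
2. It runs on a slow machine. This accounts for time at most $H$.
3. It waits for a slow machine. Then all slow machines are busy. This accounts for time at most $W/(m-1)$.

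Available jobs form an antichain, so the third case does not occur if $m-1\ge w^r$. $\square$

*Proof of Lemma 3.4.* Put $\phi(v_i)=1$, and put $\phi(u)=d-i+1$ for every other active node $u$ of length $i$. Define the *slack* $\sigma(j)$ of a heavy job recursively. It is $1$ in $B_0$. For a heavy job in $B[u]$, it is $\phi(u)$ times the job's slack within $B[u]$.

We claim that the heavy jobs of any chain have total slack at most $d^r$. This holds for $r=0$. For $r\ge1$, let $u$ be the longest active node whose copy meets the chain, and let $i$ be its length. (If there is none, the chain has no heavy jobs.) Every other active node whose copy meets the chain is a prefix of $u$, so it is one of $v_1,\dots,v_{i-1}$. By induction, the total slack is at most
$$\big((i-1)+(d-i+1)\big)\,d^{r-1}=d^r.$$

Next, $\sum_{u\text{ active}}\phi(u)^{-\gamma}=\kappa d$ for every key. By induction,
$$\sum_{j\text{ heavy}}\sigma(j)^{-\gamma}=(\kappa d)^r.$$
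Let $F$ consist of the heavy jobs with $\sigma(j)<Q$. The last identity gives $|F|\le Q^\gamma(\kappa d)^r$. The claim shows that a chain contains at most $d^r/Q$ other heavy jobs. $\square$

The light jobs in a chain have total size at most $d^r\eta^{-2}$. Taking $H=d^r(\eta^{-2}+1/Q)$ in Lemma 3.3 gives (1).

## B Proofs for Section 4

*Proof of Lemma 4.2.* In each copy that carries a pattern, choose as key the branch whose head finishes last, breaking ties arbitrarily. When a head finishes, this rule determines whether its tail is active. No job of that tail was available earlier. So every size is fixed by the time it must be revealed. Since the algorithm is deterministic, it behaves identically on the resulting fixed pattern.

Consider any copy of $B_k$ that carries a pattern. Its *release time* is the time at which all its outside predecessors are complete. Let $T$ be the time from its release to its completion, and let $Z$ be the fast work spent on its jobs. We show by induction that $T+\lambda Z\ge V_k(\lambda)$ for all $\lambda>0$.

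For $k=0$, the slow machines supply at most $T$ work to a job of size $1$. Hence $T+Z\ge1$, and $T+\lambda Z\ge\min\{1,\lambda\}$.

For $k\ge1$, use indices $1,2$ for the heads and $3$ for the active tail. The heads are released together, and the active tail is released when both are complete. Therefore
$$T\ge\max\{T_1,T_2\}+T_3,\qquad Z\ge Z_1+Z_2+Z_3.$$
It follows that
$$\begin{aligned}T+\lambda Z&\ge\tfrac12(T_1+2\lambda Z_1)+\tfrac12(T_2+2\lambda Z_2)+(T_3+\lambda Z_3)\\&\ge V_{k-1}(2\lambda)+V_{k-1}(\lambda)=V_k(\lambda),\end{aligned}$$
where the last step is Pascal's identity. $\square$

*Proof of Theorem 4.1.* Set
$$r=\lfloor\log_2(m-1)\rfloor,\quad S=2^{0.48r},\quad\lambda=2^{-0.49r},\quad Q=2^{0.103r},\quad\gamma=2.$$
There are $4^r+1\le m^2$ jobs, including the padding job.

Every term of $V_r(\lambda)$ with $z\ge0.49r$ equals $\binom rz$. By the law of large numbers, $V_r(\lambda)\ge(1-o(1))2^r$. Since $Z\le ST$, Lemma 4.2 gives
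$$T\ge\frac{V_r(\lambda)}{1+\lambda S}\ge(1-o(1))2^r.$$

For the optimum, we have $w^r=2^r\le m-1$ and $\kappa=9/8<2^{0.17}$. Thus $Q^2\kappa^r/S\le2^{-0.104r}$, and (1) gives
$$Opt\le2^r\left(\eta^{-2}+2\cdot2^{-0.103r}\right)=2^r\left(\eta^{-2}+o(m^{-1/10})\right).$$
None of the error terms depends on $\eta$. Dividing the two bounds proves the theorem. $\square$

## C Proofs for Section 5

For the induction, we enlarge the class of algorithms. A *strategy* is a strong randomized algorithm, defined on all heavy/light labelings of $B_r$, that has unlimited slow machines and may leave jobs unfinished forever. Let $T\in[0,\infty]$ be its makespan and $Z$ its fast work. Write $x^+=\max\{x,0\}$.

**Lemma C.1.** *On a random pattern on $B_r$, every strategy satisfies*
$$\mathbb E\,(d^r-T)^+\le(4/b)^r\,\mathbb E Z.$$

*Proof.* For $r=0$, this follows from $T+Z\ge1$. Let $r\ge1$, and put $\ell=d^{r-1}$ and $\rho=(4/b)^{r-1}$. Sample the key $X$ and, independently for each node $u$, a random pattern $\Pi_u$ on $B_{r-1}$. The pattern $\Pi_u$ is used if $u$ is active.

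**1. Splitting into stages.** Let $t_0=0$, and let $t_i$ be the completion time of $B[v_i]$. Put $G_i=(\ell-(t_i-t_{i-1}))^+$ if $t_i<\infty$, and $G_i=0$ otherwise. Let $Z_i$ be the fast work on the $b$ active copies of length $i$. Since $T\ge t_d$,
$$(d^r-T)^+\le\sum_{i=1}^dG_i,\qquad\sum_{i=1}^dZ_i\le Z.$$
It suffices to prove $\mathbb EG_i\le(4\rho/b)\,\mathbb EZ_i$. Fix $i$ and condition on $X_1,\dots,X_{i-1}$. Write $u_a=(v_{i-1},a)$ for $1\le a\le b$.

**2. An auxiliary run.** Run the strategy with the same random bits and the same labels, except that all copies of length greater than $i$ are entirely light. This run is independent of $X_i$. The two labelings differ only on successors of $B[v_i]$, so the real and auxiliary runs agree until $B[v_i]$ is complete. In particular, they have the same $t_{i-1}$.

In the auxiliary run, define:

- $c_a$, the completion time of $B[u_a]$;
- $g_a=(\ell-(c_a-t_{i-1}))^+$, with $g_a=0$ if $c_a=\infty$;
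- $\tau$, the $(b/2)$-th smallest of $c_1,\dots,c_b$, possibly infinite;
- $z_a$, the fast work on $B[u_a]$ up to time $\tau$.

We have $G_i=g_{X_i}$. The indices with $c_a\le\tau$ include those of the $b/2$ largest values $g_a$. Hence
$$\mathbb EG_i=\frac1b\sum_a\mathbb Eg_a\le\frac2b\sum_a\mathbb E\big[g_a\mathbf 1_{c_a\le\tau}\big].\tag{2}$$

At least $b/2$ indices satisfy $c_a\ge\tau$. Given the auxiliary run, $X_i$ is such an index with probability at least $1/2$. In that event the runs agree up to $\tau$, so $Z_i\ge\sum_az_a$. Therefore
$$\sum_a\mathbb Ez_a\le2\,\mathbb EZ_i.\tag{3}$$

**3. Applying the induction hypothesis.** Fix $a$. Restrict the auxiliary run to $B[u_a]$, measure time from $t_{i-1}$, and stop all processing at $\tau$. If $t_{i-1}=\infty$, do nothing.

This is a strategy on $B_{r-1}$ facing the random pattern $\Pi_{u_a}$. Indeed, the labels outside $B[u_a]$ are independent of $\Pi_{u_a}$, so they can be sampled as private randomness. No label inside $B[u_a]$ is revealed before $t_{i-1}$. The time $\tau$ is recognized when it occurs.

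The fast work of this strategy is $z_a$. Its makespan is $c_a-t_{i-1}$ if $c_a$ is finite and at most $\tau$, and is infinite otherwise. By induction,
$$\mathbb E\big[g_a\mathbf 1_{c_a\le\tau}\big]\le\rho\,\mathbb Ez_a.$$
Combining this with (2) and (3) gives $\mathbb EG_i\le(4\rho/b)\,\mathbb EZ_i$. $\square$

*Proof of Lemma 5.3.* We may assume $\mathbb ET<\infty$. Since $Z\le ST$, Lemma C.1 gives $d^r-\mathbb ET\le S(4/b)^r\,\mathbb ET$. Rearranging proves the claim. $\square$

**Choice of the depth.** For an integer $q\ge2$, set $\gamma=1/q$ and $d=(2b)^q$. Then
$$\sum_{k=1}^dk^{-\gamma}\le\frac{d^{1-\gamma}}{1-\gamma}\le\frac db,$$
so $\kappa<2$. A pattern has $(bd)^r$ heavy jobs, so $W\le d^r(b^r+b^{dr}\eta^{-2})$.

For any algorithm, some fixed pattern attains the bound of Lemma 5.3, and (1) holds for every pattern. Consequently,
$$\frac1{s_A(\eta,m)}\le\Big(1+S(4/b)^r\Big)\left(\frac1{\eta^2}+\frac1Q+\frac{2^rQ^{1/q}}S+\frac{b^r+b^{dr}\eta^{-2}}{m-1}\right).\tag{4}$$
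The last fraction can be dropped if $m-1\ge b^{dr}$.

*Proof of Theorem 5.1.* Take $b=16$ and $q=2$. Let $r$ be the largest integer with $(db^d)^r\le m-1$. There are at most $m$ jobs, and the last fraction in (4) can be dropped.

Set $S=3^r$ and $Q=(9/8)^{2r}$. Then
$$S(4/b)^r=\frac{2^r\sqrt Q}S=(3/4)^r,\qquad\frac1Q=(64/81)^r.$$
All three quantities are at most $\theta=(4/5)^r$. Since $b$ and $d$ are absolute constants, $\theta=O(m^{-2c})$ for an absolute $c>0$. By (4),
$$s_A(\eta,m)\ge\frac1{(1+\theta)(\eta^{-2}+2\theta)}\ge(1-O(m^{-c}))\min\{\eta^2,m^c\}.$$
Letting $m\to\infty$ and using Proposition 3.1 gives $\inf_As_A(\eta)=\eta^2$. $\square$

*Proof of Theorem 5.2.* Choose an integer $q>\max\{4,2/\epsilon\}$. Set $b=2^q$ and $C=d=(2b)^q$. Let $r$ be the largest integer with $b^{2r}\le m-1$, and put $N=b^r$. Then $N\ge\sqrt{m-1}/b$ and $2^r=N^{1/q}$. The number of jobs is at most
$$(db^d)^r+1\le b^{2dr}+1\le m^C.$$

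Set $S=(b/4)^r=N^{1-2/q}$ and $Q=N$. The first factor of (4) equals $2$. Since $\eta\ge m^d$, we have $\eta^{-2}\le1/N$ and $b^{dr}\eta^{-2}\le1$. The second factor is therefore at most
$$\frac1N+\frac1N+N^{4/q-1}+\frac{N+1}{N^2}\le5N^{4/q-1}.$$
Thus $s_A(\eta,m)\ge N^{1-4/q}/10=\Omega_q(m^{1/2-2/q})$. As $2/q<\epsilon$, this exceeds $m^{1/2-\epsilon}$ for large $m$. $\square$

*Proof of Corollary 5.4.* Let $n=|B_r|$. Use $mn$ padding jobs of size $\zeta$, each succeeding all of $B_r$. An algorithm that completes $B_r$ at time $T$ has total completion time at least $mnT$. Our lower bounds on $T$ apply unchanged.

An offline schedule of $B_r$ with makespan $M$ gives total completion time at most $(m+1)n(M+mn\zeta)$. As $\zeta\to0$, we lose only a factor $1+1/m$, which each of the three proofs absorbs. $\square$

## D Proofs for Section 6

Let $f(h)=s_1+\dots+s_{\min\{h,m\}}$. In any dimension, let $\mathcal P$ be the polytope of nonnegative vectors in which, for every $h$, any $h$ coordinates sum to at most $f(h)$. We use two standard facts (compare Woeginger, 2000).

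**Lemma D.1.**

1. *The vector of total sizes of pairwise disjoint chains lies in $Opt\cdot\mathcal P$.*
2. *Independent tasks whose size vector lies in $U\cdot\mathcal P$ can be scheduled non-preemptively within time $2U$.*

*Proof.* For the first part, $h$ chains occupy at most $h$ machines at any moment of an optimal schedule.

For the second part, place tasks in order $x_1\ge x_2\ge\cdots$ on any machine where they fit within time $2U$. Suppose task $h$ fits on none of the $\min\{h,m\}$ fastest machines. Summing over these machines gives
$$x_1+\dots+x_{h-1}+hx_h>2Uf(h).$$
The left side is at most $2(x_1+\dots+x_h)\le2Uf(h)$, a contradiction. $\square$

**Chains and potential.** Give each available job $j$ a weight $\omega_j$ and a chain $C_j$ starting at $j$.

- In an out-forest, let $W_j$ be the total predicted size of $j$ and all its successors. Set $\omega_j=W_j^2$. Let $C_j$ consist of $j$ and its successors $k$ with $W_k>W_j/2$. This is a path, because incomparable jobs have disjoint subtrees.
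- In an in-forest, set $\omega_j=1$. Let $C_j$ be the longest path from $j$ on which every later job has exactly one unfinished immediate predecessor.

In both cases the chains are disjoint, and each can be executed without waiting for any other job. Let $\Psi$ be the total weight of the available jobs. Completing a job never increases $\Psi$.

**A phase with guess $U$.** Let $y$ maximize $\sum_j\omega_j\log y_j$ over $\mathcal P$. Reserve for each $C_j$ one uninterrupted slot on one machine, with room for $2Uy_j$ work. By Lemma D.1, the slots fit in a phase of length $4U$. Execute $C_j$ in its slot, and cancel any job still running when the slot ends. The phase *succeeds* if the potential falls to at most $3\Psi/4$.

**Lemma D.2.** *A phase with $U\ge Opt$ succeeds.*

*Proof.* Let $x_j$ be the true total size of $C_j$. Then $x/U\in\mathcal P$. First-order optimality of $y$ gives
$$\sum_j\omega_j\frac{x_j}{Uy_j}\le\sum_j\omega_j=\Psi.$$
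An unfinished chain has $x_j>2Uy_j$. Hence the finished chains carry weight at least $\Psi/2$.

In an out-forest, finishing $C_j$ leaves subtrees of predicted size at most $W_j/2$ each and at most $W_j$ in total. Their weights sum to at most $\omega_j/2$.

In an in-forest, each unfinished chain leaves one available job. Any other available job lies outside the chains. By maximality, it immediately succeeds the ends of at least two finished chains. Each chain has at most one such successor.

In either case, the potential drops by at least half the weight of the finished chains. $\square$

*Proof of Theorem 6.1.* First run one available job to completion on the fastest machine. Its duration is at most $Opt$; use it as the initial guess $U$. Double $U$ after each failed phase. By Lemma D.2, $U<2\,Opt$ throughout. The failed phases take at most $8\,Opt$ in total, and each phase takes at most $8\,Opt$.

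We need one more operation. Let $\bar s=f(m)/m$. A *sweep* runs list scheduling on the machines of speed at least $\bar s/2$, and cancels the running jobs when it is stopped. These machines have total speed at least $f(m)/2$. The total job size is at most $f(m)\,Opt$, so during one sweep they are all busy for time at most $2\,Opt$.

**In-forests.** Sweep until fewer than $m$ jobs are available. This takes at most $2\,Opt$. Now $\Psi<m$, and $O(\log m)$ successful phases finish all jobs.

**Out-forests.** Let $\eta=\eta(I)$, and let $\widehat W$ be the total predicted size. Then $\widehat W\le\eta f(m)\,Opt$, and initially $\Psi\le\widehat W^2$. Let $D$ denote the total length of the phases so far. Once
$$D\ge D_0:=8\,Opt\left(1+\lceil\log_{4/3}(m^2\eta^4)\rceil\right),$$
enough phases have succeeded that $\Psi\le(\widehat W/(m\eta^2))^2$. Each remaining tree then has true size at most $\widehat W/(m\eta)\le\bar s\,Opt$.

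From that point, a sweep finishes everything within $4\,Opt$. To see this, take the backward chain from the last job, as in Lemma 3.3. Its jobs run for at most $2\,Opt$, and they wait only while all sweep machines are busy.

The algorithm does not know $D_0$. It therefore sweeps for time $D$ after the first phase, and after every later phase at whose end $D$ has at least doubled since the previous sweep. The sweeps take at most $2D$ in total. Since $D_0\ge4\,Opt$, the first sweep with $D\ge D_0$ finishes all jobs. At that sweep, $D\le2D_0+8\,Opt$. The makespan is thus at most
$$Opt+3(2D_0+8\,Opt)=O(\log(m\eta))\,Opt.\qquad\square$$

*Proof of Proposition 6.2.* Let $K$ be the largest integer with
$$K\le\min\{\eta^2,\sqrt m\},\qquad K(4K)^K\le m\eta^2.$$
For large $m\eta$, we have $K\ge1$, and $K$ has the order of the claimed bound. Use the out-forest $B_1$ with $b=4K$ and $d=S=K$. By Lemma 5.3, the expected makespan is at least $K/2$.

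Apply Lemma 3.3 with $F$ equal to the $K$ jobs on the key. A chain contains at most one other heavy job and at most $K$ light jobs, so we may take $H=2$. Also,
$$W\le4K^2+K(4K)^K\eta^{-2}\le5m.$$
Hence $Opt\le1+2+10=13$ for every pattern, and $s_A(\eta,m)\ge K/26$. $\square$
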